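# Partially Linear Models With a Rarely Measured Exposure: Efficiency and Minimax Rates Under a Variance Model

Claude

*Autonomous unpublished manuscript*

In the partially linear model $Y=X^T\beta+\nu(Z)+\epsilon$, suppose that $(Y,Z)$ is recorded for $N$ subjects and $X$ for about $n$ of them, with known selection probabilities of order $n/N$ that may depend on $(Y,Z)$. Standard estimators learn $E(X|Z)$ from the complete cases, and so suffer from the dimension $d$ of $Z$ however large $N$ is. We show that a linear model for $E(\epsilon^2|Z)$, such as homoscedasticity, removes this need under a rank condition. For scalar $X$ and homoscedastic errors, the condition is that $\beta\ne0$ and $\mathrm{var}(X|Z)$ is not constant. Suppose also that conditional moments are bounded, $E(Y|Z)$ has some Hölder smoothness $s>0$, and $N/n^{\max\{1,d/(2s)\}}\to\infty$. Then a noniterative estimator is root-$n$ consistent and asymptotically normal, with no smoothness condition on $E(X|Z)$. For bounded, nondegenerate data with $\beta\neq0$, we find the exact local minimax variance in closed form and attain it. In that setting, uniform consistency is impossible without either the rank condition or the variance model. For a scalar heteroscedastic exposure and a known bounded design density, we find the minimax rate for all $n\le N$ and all smoothness orders. When both regressions have smoothness $s\le d/4$, it is $n^{-1/2}+(nN)^{-2s/(4s+d)}$.

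KEY WORDS: Curse of dimensionality; Heteroscedasticity; Local asymptotic minimax; Missing covariates; Propensity score; Two-stage study.

## 1. INTRODUCTION

When an exposure $X\in\mathbb R^p$ has a constant additive effect on a response $Y$ and all confounders $Z$ are measured, the effect is the coefficient $\beta$ in

$$Y=X^T\beta+\nu(Z)+\epsilon,\qquad E(\epsilon|X,Z)=0 \tag{1}$$

(Robins, Mark, and Newey 1992). The exposure is often the expensive variable: a cohort of $N$ subjects supplies $(Y,Z)$, and $X$ is assayed in about $n$ of them. Liang, Wang, Robins, and Carroll (2004), henceforth LWRC, estimated $\beta$ by applying the augmented weighting of Robins, Rotnitzky, and Zhao (1994) to the partialling-out equation of Robinson (1988). They showed that the incomplete records reduce the asymptotic variance, and they characterized the efficient score through an integral equation. Kennedy (2020) gave a related nonparametric theory for missing exposures.

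LWRC require an estimate of $m(z)=E(X|Z=z)$ with error $o_p(n^{-1/4})$. This is demanding when $Z$ has dimension $d>1$, because only the complete cases contain $X$. The obstacle is not peculiar to their estimator. With complete data, the expected conditional covariances from which $\beta$ is formed cannot be estimated at the root-$n$ rate when the average smoothness of the regressions is below $d/4$ (Robins et al. 2008, 2009). For a binary exposure and black-box nuisance estimates, the squared error in estimating $m$ is unavoidable (Jin, Mackey, and Syrgkanis 2025).

We ask whether the incomplete records can remove this obstacle, rather than only improve a constant. A large cohort determines $\ell(z)=E(Y|Z=z)$, and hence the residual

$$R=Y-\ell(Z)=\beta^T\{X-m(Z)\}+\epsilon .$$

Regressing $R$ on $X$ gives an attenuated slope (Demissie and Cupples 2011), since $m(Z)$ acts as a measurement error in $X$. However,

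$$E(R^2|Z)=\beta^TE(XR|Z)+E(\epsilon^2|Z), \tag{2}$$

and neither $R^2$ nor $XR$ involves $m$. A model for the last term therefore turns (2) into an estimating equation in which all accurate smoothing is done on the cohort. Under such a model, and with known selection probabilities, we prove three results.

1. Under moment and rank conditions, root-$n$ inference is possible in every dimension and at every positive smoothness of $\ell$, provided that $N$ exceeds an explicit power of $n$. Nothing else need be smooth (Theorem 1).
2. For a scalar heteroscedastic exposure and a known design density, we obtain the minimax rate as a function of $n$, $N$, the two smoothness orders, and the size of the effect (Theorem 2).
3. For bounded, nondegenerate data with $\beta\ne0$, we obtain the exact local minimax variance. It involves no integral equation. The proof also shows that both the variance model and the rank condition are needed (Theorem 3).

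Identification through heteroscedasticity is an established idea; see Rigobon (2003), Lewbel (2012), and Tchetgen Tchetgen, Sun, and Walter (2021). The last two articles build instruments from the exposure residual $X-m(Z)$ to deal with endogeneity or measurement error. We use the outcome residual, to avoid estimating $m$. Jin et al. (2025) obtained higher-order insensitivity to errors in $m$ when $X-m(Z)$ is non-Gaussian and independent of $Z$. That case complements ours, because it makes $\mathrm{var}(X|Z)$ constant. The view that efficiency bounds should be uniformly attainable comes from Robins and Ritov (1997); see also Ritov and Bickel (1990) and Young and Shah (2024).

Section 2 gives the model and the estimator. Section 3 contains the limit distribution and the minimax rates, and Section 4 treats efficiency. Section 5 discusses limitations. Proofs are in the Appendix.

## 2. THE MODEL AND ESTIMATORS

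The vectors $(Y_i,X_i,Z_i,\delta_i)$, $i=1,\dots,N$, are iid, with $Z\in[0,1]^d$. We see $X_i$ only when $\delta_i=1$. We assume that

$$P(\delta=1|X,Y,Z)=\pi(Y,Z)=(n/N)\,q(Y,Z),$$

where $2\le n\le N$ and $q$ is a known function bounded away from $0$ and $\infty$. The expected number of complete cases is $nE(q)$.

In addition to (1), we assume that

$$E(\epsilon^2|Z)=B(Z)^T\alpha, \tag{3}$$

where $B$ is a known bounded $J$-vector of functions and $\alpha$ is unknown. Homoscedastic errors satisfy (3) with $B\equiv1$. Condition (3) allows the error variance to depend on $X$.

Write $A^{\otimes2}=AA^T$, and define

$$e(Z)=E(XR|Z)=\mathrm{cov}(X|Z)\beta,\qquad D=(e^T,B^T)^T,\qquad \theta=(\beta^T,\alpha^T)^T.$$

Then (2) reads $E(R^2|Z)=D(Z)^T\theta$, or equivalently

$$E\{R(Y-X^T\beta)|Z\}=B(Z)^T\alpha. \tag{4}$$

The estimator uses two bounded working functions, $w(z)\in\mathbb R^{p+J}$ and $g(y,z)\in\mathbb R^p$. A subscript $i$ denotes evaluation at subject $i$.

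*Step 1.* Divide $[0,1]^d$ into cubes of side $h$. Let $\Pi$ be the $N\times N$ hat matrix for least squares on a separate polynomial of degree less than $s$ in each cube. Put $M=I-\Pi$ and $\hat R_i=\sum_jM_{ij}Y_j$.

*Step 2.* Form $\hat X_i=g_i+(\delta_i/\pi_i)(X_i-g_i)$.

*Step 3.* Let $\hat\theta$ solve the linear system

$$0=\sum_{i=1}^Nw_i\{\hat R_i(Y_i-\hat X_i^T\beta)-M_{ii}B_i^T\alpha\}. \tag{5}$$

Step 1 is an undersmoothed series fit, as in Donald and Newey (1994). Step 2 is the augmentation of Robins et al. (1994).

*Remark 1.* Let $p=1$ and $B\equiv1$, and let $w$ consist of the indicators of two complementary strata of $Z$. Then $\hat\beta$ is the between-stratum difference in the residual variance of $Y$, divided by the difference in the residual covariance of $X$ and $Y$.

## 3. MAIN RESULTS

Let $\mathcal H(s,C_0)$ be the Hölder ball on $[0,1]^d$. Its members have derivatives up to order $k=\lceil s\rceil-1$ bounded by $C_0$, and those of order $k$ are $(s-k)$-Hölder with constant $C_0$. Let $\mathcal P$ be the set of laws of $(X,Y,Z)$ satisfying (1), (3), and the following.

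*Assumption 1.*

(a) $|\beta|\le C_0$ and $E(|X|^8+|Y|^8|Z)\le C_0$.

(b) $E\{\mathrm{cov}(X|Z)\}$ is nonsingular.

(c) $\ell\in\mathcal H(s,C_0)$, where $s>0$.

The law of $Z$ is arbitrary. Since $\ell=m^T\beta+\nu$, part (c) covers the case in which $m$ and $\nu$ are both Hölder continuous of some order, however small.

### 3.1 Asymptotic Normality Without an Exposure Model

We require that

$$n\to\infty,\qquad n/N\to0,\qquad Nh^d\to\infty,\qquad n^{1/2}h^s\to0. \tag{6}$$

For $n\to\infty$, these conditions can be met exactly when $N/n^{\max\{1,d/(2s)\}}\to\infty$. Define

$$\Gamma=E(wD^T),\qquad \Lambda=E\big[w^{\otimes2}R^2\{\beta^T(X-g)\}^2/q\big],$$

$$\hat\Gamma=\frac1N\sum_iw_i\big(\hat R_i\hat X_i^T,\ M_{ii}B_i^T\big),\qquad
\hat\Lambda=\frac n{N^2}\sum_i\frac{\delta_i}{\pi_i^2}w_i^{\otimes2}\hat R_i^2\{\hat\beta^T(X_i-g_i)\}^2 .$$

**Theorem 1.** Assume (6) and fix $C_1<\infty$. The following hold uniformly over $P\in\mathcal P$ and nonrandom $w,g$ such that $|w|$, $|g|$, and $\|\Gamma^{-1}\|$ are at most $C_1$.

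(a) The bounded Lipschitz distance between the law of $n^{1/2}(\hat\theta-\theta)$ and $\mathrm{normal}(0,\Gamma^{-1}\Lambda\Gamma^{-T})$ tends to $0$.

(b) $\hat\Gamma-\Gamma$ and $\hat\Lambda-\Lambda$ tend to $0$ in probability.

A function $w$ with nonsingular $\Gamma$ exists if and only if

$$E(D^{\otimes2})\ \text{ is nonsingular}. \tag{7}$$

This is the rank condition. For $p=1$ and $B\equiv1$, it says that $\beta\ne0$ and $\mathrm{var}(X|Z)$ is not constant. For a binary exposure with $\beta\neq0$, it therefore fails only if $m(1-m)$ is constant. Section 4 gives a data-based choice of $w$ and $g$.

*Remark 2.* The causal null $\beta=0$ violates (7), but it can be tested without (3). Under that null and (6), the proof shows that

$$\frac{n^{1/2}}N\sum_i\hat R_i\hat X_i=\frac{n^{1/2}}N\sum_i\Big(\frac{\delta_i}{\pi_i}-1\Big)R_i(X_i-g_i)+o_p(1),$$

which is asymptotically normal with mean $0$.

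*Remark 3.* Suppose that $q=q(y,z;\psi)$, that $\log q$ has two bounded derivatives in $\psi$, and that $\psi$ is replaced by a root-$n$-consistent estimate. Then $\hat\theta$ remains root-$n$ consistent. Its limit law is unchanged when $g=E(X|Y,Z)$; see Section A.1.

### 3.2 Minimax Rates

We now allow every cohort size and effects near $0$. Let $p=1$, and let $B$ include the constant function. Suppose that $Z$ has a known law $\mu$ with a bounded density. Fix a bounded vector function $W(z)$, nonzero in $L^2(\mu)$, with $E(WB^T)=0$. Put

$$\lambda=E\{W(Z)\,\mathrm{var}(X|Z)\},$$

$$\mathcal P(s,t)=\{P\in\mathcal P:\ Z\sim\mu,\ \ m\in\mathcal H(t,C_0),\ \ |\lambda|\ge1/C_0\}.$$

For example, if $B\equiv1$ then $W$ may list the centered indicators of the cells of a fixed grid. The condition on $\lambda$ then says that the average exposure variance differs among the cells.

Define

$$r_{XX}=n^{-1/2}+n^{-4t/(4t+d)},\qquad r_{YY}=N^{-1/2}+N^{-4s/(4s+d)},$$

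$$r_{XY}=n^{-1/2}+(nN)^{-(s+t)/(2s+2t+d)} .$$

The averages of $W$ times $\mathrm{var}(X|Z)$, $\mathrm{cov}(X,Y|Z)$, and $\mathrm{var}(Y|Z)$ equal $\lambda$, $\beta\lambda$, and $\beta^2\lambda$. Section A.2 constructs estimates $T_{XX}$, $T_{XY}$, and $T_{YY}$ of these averages, with errors of the orders just defined. Let $(\tilde\beta,\tilde\lambda)$ minimize

$$\max\left\{\frac{|T_{XX}-\lambda|}{r_{XX}},\ \frac{|T_{XY}-\beta\lambda|}{r_{XY}},\ \frac{|T_{YY}-\beta^2\lambda|}{r_{YY}}\right\} \tag{8}$$

over $|\beta|\le C_0$ and $|\lambda|\ge1/C_0$.

**Theorem 2.** In the setting of this subsection, let $s,t>0$ and let $C_0$ be sufficiently large.

(a) With constants that do not depend on $n$ or $N$,

$$\inf_T\sup_{P\in\mathcal P(s,t)}E|T-\beta|\ \asymp\ r_{XY}+\min\{r_{XX},\,(r_{XX}r_{YY})^{1/2}\}.$$

The estimator $\tilde\beta$ attains this rate. The upper bound also holds with $t=0$, meaning that no smoothness is imposed on $m$.

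(b) Let $n\to\infty$, and let $b=b_n\le1$ satisfy $b/r_{XY}\to\infty$. On the subclass with $b\le|\beta|\le2b$, the minimax rate is

$$r_b=\mathrm{median}\{\,b\,r_{XX},\ r_{XY},\ r_{YY}/b\,\}.$$

That is, $\tilde\beta-\beta=O_p(r_b)$ uniformly on the subclass. Moreover, for some $c>0$ and all large $n$, every estimator satisfies $\sup P(|T-\beta|\ge c\,r_b)\ge1/4$ there.

Both lower bounds hold in the submodel where $X$ given $Z$ is normal and $\epsilon$ is standard normal and independent of $(X,Z)$.

The median appears because any two of $\lambda$, $\beta\lambda$, and $\beta^2\lambda$ determine $|\beta|$, so the least accurate of the three can be discarded.

When $s=t\le d/4$, the rate in (a) is

$$n^{-1/2}+(nN)^{-2s/(4s+d)} .$$

The second term is the complete-data rate of Robins et al. (2009) at sample size $(nN)^{1/2}$. The root-$n$ rate is attainable if and only if $N\gtrsim n^{d/(4s)}$. In contrast, if (3) is dropped then the risk is at least of order $r_{XX}$ for every $N$ (Section A.3).

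*Remark 4.* The exponent $d/(2s)$ in Theorem 1 cannot be lowered. Take $B\equiv1$, scalar $W$, $w=(W,1)^T$, and $b=1$. Then $\|\Gamma^{-1}\|$ is bounded on the subclass in (b). If $N=O(n^\gamma)$ with $\gamma<d/(2s)$, then for small $t$ both $n^{1/2}r_{XX}$ and $n^{1/2}r_{XY}$ diverge, and so does $n^{1/2}r_b$.

*Remark 5.* With $t=0$, part (a) gives the root-$n$ rate uniformly in $\beta$, including $\beta=0$, once $N\gtrsim n^{\max\{2,d/(2s)\}}$. The lower bound with small $t$ shows that this exponent cannot be lowered either.

## 4. ASYMPTOTIC EFFICIENCY

### 4.1 General Theory

We return to general $p$ and an unknown law of $Z$. Fix $P_0\in\mathcal P$. In this section, $e$, $D$, $R$, and $\epsilon$ refer to $P_0$. Define $g_0=E_0(X|Y,Z)$ and

$$\omega(Z)=E_0\big[R^2\{\beta_0^T(X-g_0)\}^2/q\ \big|\ Z\big].$$

*Assumption 2.*

(a) Under $P_0$, $X$ and $Y$ are bounded, the law of $Z$ has no atoms, and $\beta_0\ne0$. Assumption 1(a) holds with a constant smaller than $C_0$.

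(b) The eigenvalues of $E_0[\{(1,\epsilon,\epsilon^2)^T\}^{\otimes2}|X,Z]$ are bounded away from $0$.

(c) $\omega\ge\omega_{\min}>0$, and $E_0(B^{\otimes2})$ is nonsingular.

Part (b) says that the error is not concentrated near two points. The information matrix is

$$\mathcal I=E_0\left\{\frac{(e-AB)^{\otimes2}}{\omega}\right\},\qquad A=E_0(eB^T/\omega)\{E_0(B^{\otimes2}/\omega)\}^{-1}. \tag{9}$$

It is nonsingular exactly when (7) holds at $P_0$.

To attain it, we estimate $w=D/\omega$ and $g=g_0$ on pilot data. No rate of convergence is needed. Set aside two groups of $N_0$ subjects, where $N_0/N\to0$ and $n_0=nN_0/N\to\infty$. By a histogram estimate we mean a $\delta/\pi$-weighted average within dyadic cells, set to $0$ in cells without complete cases. The cell side $h_0$ satisfies $h_0\to0$ and $n_0h_0^{d+1}\to\infty$.

*Step A.* In the first group, compute histogram regressions of $Y$, $Y^2$, $X$, and $XY$ on $Z$, and of $X$ on $(Y,Z)$. These give plug-in estimates $\check\ell$, $\check D$, and $\check g$, and an estimate $\check v_Y$ of $\mathrm{var}(Y|Z)$.

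*Step B.* In the second group, regress $\check v_Y(Z)$ on $\check D(Z)$ by least squares to get $(\check\beta,\check\alpha)$. Let $\check\Omega$ be the histogram regression of $(Y-\check\ell)^2(X-\check g)^{\otimes2}/q$ on $Z$. Put $\check w=\check D/\max(\check\beta^T\check\Omega\check\beta,\omega_{\min})$.

Let $\hat\beta_{\rm eff}$ be the result of Steps 1–3 on the remaining subjects, using $(\check w,\check g)$. Define the neighborhoods

$$\mathcal U_\eta=\{P\in\mathcal P:\ P\ll P_0,\ |dP/dP_0-1|\le\eta\}.$$

**Theorem 3.** Let Assumption 2 hold, and let $a\in\mathbb R^p\setminus\{0\}$ and $x>0$.

(a) Suppose that $\mathcal I$ is nonsingular. For every $\eta>0$, and however fast $N$ grows,

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{P\in\mathcal U_\eta}P(n^{1/2}|T-a^T\beta|>x)\ \ge\ 2\Phi\{-x/(a^T\mathcal I^{-1}a)^{1/2}\}.$$

(b) If (6) also holds, then $\hat\beta_{\rm eff}$ attains the bound:

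$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal U_\eta}P\{n^{1/2}|a^T(\hat\beta_{\rm eff}-\beta)|>x\}=2\Phi\{-x/(a^T\mathcal I^{-1}a)^{1/2}\}.$$

(c) Suppose that $\mathcal I$ is singular, or that (3) is removed from the definition of $\mathcal U_\eta$. Then for every $\eta>0$ there is a $\Delta>0$ such that

$$\inf_T\sup_{P\in\mathcal U_\eta}P(|T-\beta|\ge\Delta)\ge1/2$$

for every $N$, even if all exposures are observed.

Parts (a) and (c) remain true when $\ell$ and the law of $Z$ are known.

### 4.2 Comparison With the Classical Bound

The matrix $\mathcal I$ is not the classical semiparametric information. The classical calculation fixes a smooth submodel and then lets the sample grow, whereas $\mathcal U_\eta$ contains exposure regressions too rough to be learned at any given sample size.

The cost of this uniformity is explicit in a simple case. Let $p=1$, $B\equiv1$, and $q=q(Z)$, and let $v=\mathrm{var}(X|Z)$ be bounded away from $0$. Let $\epsilon$ be independent of $(X,Z)$, with a density and with variance $\sigma^2$. As $\beta_0\to0$, the law of $(X,R)$ given $Z$ approaches a product law in total variation. Hence $\omega/\beta_0^2\to\sigma^2v/q$, and

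$$\mathcal I\ \to\ \sigma^{-2}\left\{E(qv)-\frac{(Eq)^2}{E(q/v)}\right\}.$$

The first term is, on our scale, the classical information that LWRC (sec. 4.2) computed at $\beta=0$. For constant $q$, the relative efficiency is therefore

$$1-\frac{\text{harmonic mean of }v}{\text{arithmetic mean of }v}.$$

It is $36\%$ when $v$ takes the values $1$ and $4$ equally often. It is $73\%$ for a binary exposure with prevalence $.02$ in half of the cohort and $.5$ in the other half.

## 5. DISCUSSION

Under a variance model, the incomplete records can change the rate at which $\beta$ is estimated. In the setting of Theorem 2, of order $\varepsilon^{-2}$ assays give accuracy $\varepsilon$ in any dimension, provided that the cohort is large enough.

The variance model is a substantive assumption. If it fails, then for scalar $W$ the ratio of $E\{W\mathrm{var}(Y|Z)\}$ to $E\{W\mathrm{cov}(X,Y|Z)\}$ equals $\beta+E(W\epsilon^2)/(\beta\lambda)$. The bias is most serious for small effects and weak heteroscedasticity. This formula can serve as the basis of a sensitivity analysis.

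Several questions remain open. We have not treated selection probabilities that must be estimated nonparametrically. Our tuning uses the smoothness orders, and Theorem 2 also uses the law of $Z$. The bound (9) concerns the model in which only $\ell$ is smooth, and further smoothness assumptions may improve it. We have not studied finite-sample performance.

## APPENDIX: PROOFS

Throughout, $C$ denotes a constant that does not depend on $n$, $N$, or the law within the class considered.

### A.1 Proof of Theorem 1

It suffices to argue along an arbitrary sequence of admissible $(P,w,g)$. Bold letters denote $N$-vectors, and $\mathcal Z=(Z_1,\dots,Z_N)$. Taylor's theorem and a count of basis functions give

$$|M\boldsymbol\ell|^2\le CNh^{2s},\qquad \mathrm{tr}\,\Pi\le Ch^{-d}=o(N).$$

We first show that if $U=U(X,Y,Z)$ satisfies $E(U^4|Z)\le C$, then

$$\frac1N\sum_i\{\hat R_iU_i-M_{ii}E(RU|Z_i)\}=O_p(h^s+N^{-1/2})=o_p(n^{-1/2}). \tag{A.1}$$

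Put $u_i=E(U|Z_i)$ and write

$$\mathbf U^TM\mathbf Y=\mathbf U^TM\boldsymbol\ell+\mathbf u^TM\mathbf R+(\mathbf U-\mathbf u)^TM\mathbf R .$$

The first term is $O_p(Nh^s)$ by the Cauchy–Schwarz inequality. Given $\mathcal Z$, the second has mean $0$ and variance at most $C|M\mathbf u|^2\le CN$. The third has conditional mean $\sum_iM_{ii}E(RU|Z_i)$ and conditional variance at most $C\,\mathrm{tr}(M^2)\le CN$. This proves (A.1).

Next, $\hat{\mathbf R}-\mathbf R=M\boldsymbol\ell-\Pi\mathbf R$, and

$$E\{(\Pi\mathbf R)_i^4|\mathcal Z\}\le C\Big(\sum_j\Pi_{ij}^2\Big)^2=C\Pi_{ii}^2 .$$

The conditional Cauchy–Schwarz inequality therefore gives

$$\frac1N\sum_iE\{(\hat R_i-R_i)^2|X_i-g_i|^2\}\le C(h^{2s}+N^{-1}\mathrm{tr}\,\Pi)\to0. \tag{A.2}$$

Given all $(X_i,Y_i,Z_i)$, the variables $\delta_i/\pi_i-1$ are independent, with mean $0$ and variance at most $CN/n$. Since $\hat X_i-X_i=(\delta_i/\pi_i-1)(X_i-g_i)$, it follows from (A.2) that

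$$\frac{n^{1/2}}N\sum_iw_i\hat R_i(\hat X_i-X_i)^T=S_N+o_p(1), \tag{A.3}$$

where

$$S_N=\frac{n^{1/2}}N\sum_i\Big(\frac{\delta_i}{\pi_i}-1\Big)w_iR_i(X_i-g_i)^T.$$

The summands of $S_N$ are iid with mean $0$. We have $S_N=O_p(1)$ and $\mathrm{cov}(S_N\beta)=\Lambda+O(n/N)$. The fourth moments of the summands total at most $CN(n^2/N^4)(N/n)^3=C/n$. By Lyapunov's theorem, $S_N\beta$ is asymptotically normal along every subsequence on which $\Lambda$ converges.

Apply (A.1) to the entries of $wX^T$, and use (A.3) and $\sum_i(1-M_{ii})=o(N)$. This gives $\hat\Gamma=\Gamma+o_p(1)$. Now apply (A.1) to the entries of $w(Y-X^T\beta)$. By (4), (5), and (A.3),

$$n^{1/2}\hat\Gamma(\hat\theta-\theta)=-S_N\beta+o_p(1).$$

This proves (a).

By (A.2), the Cauchy–Schwarz inequality, and the consistency of $\hat\beta$, replacing $(\hat R_i,\hat\beta)$ by $(R_i,\beta)$ changes $\hat\Lambda$ by $o_p(1)$. The resulting sum has mean $\Lambda$ and variance $O(1/n)$. This proves (b).

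Remark 2 follows from (A.1) with $U$ a coordinate of $X$, and (A.3) with $w=1$. For Remark 3, a Taylor expansion in $\psi$ shows that $\hat\Gamma$ changes by $o_p(1)$. It also shows that $n^{1/2}/N$ times the sum in (5), evaluated at $\theta$, changes by

$$\big[E\{wR\,\beta^T(X-g)\,\partial\log q/\partial\psi^T\}+o_p(1)\big]\,n^{1/2}(\hat\psi-\psi).$$

The expectation vanishes when $g=E(X|Y,Z)$. ∎

### A.2 Proof of Theorem 2: Upper Bounds

Associate a triple $(n_1,n_2,\gamma)$ with each pair of variables:

| Pair | $n_1$ | $n_2$ | $\gamma$ |
|---|---|---|---|
| $XX$ | $n$ | $n$ | $2t$ |
| $XY$ | $n$ | $N$ | $s+t$ |
| $YY$ | $N$ | $N$ | $2s$ |

For each pair, define $h$ by

$$n_1n_2h^{d+2\gamma}=1. \tag{A.4}$$

The corresponding rate is then $r=n_1^{-1/2}+h^\gamma$.

We use second-order estimators of the type studied by Robins et al. (2008). Each coordinate of $W$ is treated separately, so take $W$ scalar for now. Divide $[0,1]^d$ into cubes of side $1/\lceil1/h\rceil$, and split each cube according to the sign of $W$. Let $\{\phi_l\}$ be an orthonormal basis in $L^2(|W|d\mu)$ for the piecewise polynomials of degree less than $\max(s,t)$, with each $\phi_l$ supported on one piece. Let $\Pi_W$ be the associated projection, and put

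$$G(z,z')=W(z)\,|W(z')|\sum_l\phi_l(z)\phi_l(z').$$

This kernel is symmetric. Its operator $f\mapsto W\Pi_Wf$ has norm at most $C$ on $L^2(\mu)$, and $\iint G^2d\mu\,d\mu\le Ch^{-d}$.

For a monomial $F$ in $X$ and $Y$, let $F^*=\delta F/\pi$ if $F$ involves $X$, and $F^*=F$ otherwise. For each pair $UV$, define

$$T_{UV}=\frac1N\sum_iW(Z_i)(UV)_i^*-\frac1{N(N-1)}\sum_{i\ne j}G(Z_i,Z_j)U_i^*V_j^* .$$

With $f_U=E(U|Z)$, the bias of $T_{UV}$ for $E\{W\mathrm{cov}(U,V|Z)\}$ is

$$\int W(f_U-\Pi_Wf_U)(f_V-\Pi_Wf_V)\,d\mu=O(h^\gamma).$$

This also holds for $t=0$, since $m$ is bounded. The conditional second moment of $F^*$ given $Z$ is at most $CN/n$ if $F$ involves $X$, and at most $C$ otherwise. Hoeffding's decomposition therefore gives

$$\mathrm{var}(T_{UV})\le C\{n_1^{-1}+h^{-d}/(n_1n_2)\}\le Cr^2 .$$

Thus the value $L_0$ of criterion (8) at the true $(\beta,\lambda)$ satisfies $EL_0\le C$.

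Put $E_1=\lambda-\tilde\lambda$, $E_2=\beta\lambda-\tilde\beta\tilde\lambda$, and $E_3=\beta^2\lambda-\tilde\beta^2\tilde\lambda$. Their norms are at most $2L_0$ times $r_{XX}$, $r_{XY}$, and $r_{YY}$. Direct expansion gives

$$(\beta-\tilde\beta)\tilde\lambda=E_2-\beta E_1,\qquad(\beta^2-\tilde\beta^2)\tilde\lambda=E_3-\beta^2E_1,$$

$$\beta(\beta-\tilde\beta)\lambda=E_3-\tilde\beta E_2,\qquad\tilde\beta(\beta-\tilde\beta)\tilde\lambda=E_3-\beta E_2 .$$

Let $b_*=\max(|\beta|,|\tilde\beta|)$. Since $|\lambda|,|\tilde\lambda|\ge1/C_0$, the first, third, and fourth identities imply that

$$|\tilde\beta-\beta|\le CL_0\{r_{XY}+\min(b_*r_{XX},\ r_{YY}/b_*)\}. \tag{A.5}$$

The minimum is at most $C\min\{r_{XX},(r_{XX}r_{YY})^{1/2}\}$. This proves the upper bound in (a).

In (b), the first identity gives an error of $O_p(r_{XY}+b\,r_{XX})=o_p(b)$. Hence $|\beta+\tilde\beta|\ge b$ with probability tending to $1$, and the second identity gives $O_p(b\,r_{XX}+r_{YY}/b)$. Finally, (A.5) gives $O_p(r_{XY}+r_{YY}/b)$. The smallest of these three sums is at most $2r_b$. ∎

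### A.3 Proof of Theorem 2: Lower Bounds

We may assume that $\delta$ is independent of the data, with success probability $\bar\pi=\sup\pi\le Cn/N$. Indeed, retaining each observed exposure with probability $\pi(Y,Z)/\bar\pi$ reproduces the original experiment.

Since $\int W\,d\mu=0$ and $W\neq0$, there is a polynomial $v_0$ with values in $[1,2]$ on $[0,1]^d$ and $\int Wv_0\,d\mu\ne0$. We consider laws under which $(X,Y)$ given $Z=z$ is normal, with mean $\{m(z),\ell(z)\}$ and covariance matrix $\Xi(z)$. The next lemma extends the moment-matching technique used for variance estimation by Wang et al. (2008) and Shen et al. (2020).

**Lemma A.1.** Let $\Xi_0(z)$ have eigenvalues in a fixed compact subset of $(0,\infty)$. Let $\Xi_1=\Xi_0+v_0H$, where $H$ is a constant symmetric matrix with $|H_{UV}|\le c\,r_{UV}$ for the three pairs $UV$. If $c$ is small enough, then there are two priors for $(m,\ell)$ on $\mathcal H(t,1)\times\mathcal H(s,1)$ such that the mixtures of observed-data laws, with covariances $\Xi_0$ and $\Xi_1$ respectively, are within total variation distance $1/2$.

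*Proof.* We pass from $\Xi_0$ to $\Xi_1$ in at most $3\cdot2^d$ moves, each of which costs at most $Cc^{1/2}$ in total variation. We use the following fact. For two normal laws with a common mean, and covariances $V,V'$ whose eigenvalues are bounded below,

$$\mathrm{KL}\le\tfrac12\mathrm{tr}\{V^{-1}(V-V')V'^{-1}(V-V')\}\le C\|V-V'\|_F^2. \tag{A.6}$$

Treat each entry $H_{UV}$ in turn, with its own $(n_1,n_2,\gamma,h)$.

*Direct moves.* If $h^\gamma\le n_1^{-1/2}$, change the entry directly. The expected number of subjects whose observed-data law is affected is at most $Cn_1$. By (A.6), the divergence is at most $Cn_1H_{UV}^2\le Cc^2$.

*Moves using random means.* Otherwise $|H_{UV}|\le2ch^\gamma$, and $n_2h^d\le1$ by (A.4). Choose vectors $u,u'\in\mathbb R^2$ as follows.

- For a diagonal entry, one vector is $0$ and the other is $|H_{UV}|^{1/2}$ times the relevant coordinate vector. The nonzero one is $u$ if $H_{UV}>0$.
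- For the off-diagonal entry, $u=(u_X,u_Y)^T$ and $u'=(-u_X,u_Y)^T$, where $u_Y=c^{1/2}h^s$ and $2u_Xu_Y=H_{XY}$.

In each case, $u^{\otimes2}-u'^{\otimes2}$ has the value $H_{UV}$ in the required position or positions and is $0$ elsewhere. The $X$ and $Y$ coordinates of both vectors are at most $Cc^{1/2}h^t$ and $Cc^{1/2}h^s$ in absolute value.

Take a smooth $\varphi$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\varphi^2(z-j)=1$. Take an integer $L\ge2$ with $2(L+1)\min(s,t)\ge d$. Let the $\xi_j$ be iid bounded variables whose first $L$ moments are those of a standard normal; Gauss–Hermite quadrature supplies such a law. For each of the $2^d$ parity classes $\mathcal J$ of $\mathbb Z^d$, put

$$\zeta(z)=v_0^{1/2}(z)\sum_{j\in\mathcal J}\xi_j\varphi(z/h-j),\qquad\vartheta(z)=E\zeta^2(z).$$

The bumps within a class are supported on disjoint cubes. The functions $\vartheta$ sum over the classes to $v_0$.

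A move replaces mean $u\zeta$ and covariance $\Xi$ by mean $u'\zeta$ and covariance $\Xi+\vartheta(u^{\otimes2}-u'^{\otimes2})$. For small $c$, all intermediate covariances have eigenvalues bounded below. To bound the cost of a move, condition on all $(Z_i,\delta_i)$. Their law is the same in both mixtures, and distinct cubes are then independent.

We first replace the $\xi_j$ by standard normal variables in each mixture. Suppose that cube $j$ contains $N_j$ subjects, of whom $N_j^c$ are complete cases. After whitening and rotation, $\xi_j$ enters the data only through one coordinate, distributed as $\mathrm{normal}(I_j^{1/2}\xi_j,1)$, where

$$I_j\le C(N_j^cu_X^2+N_ju_Y^2).$$

With $\phi$ the standard normal density and $\mathrm{He}_l$ the Hermite polynomials, the mixture density of this coordinate is

$$\phi(y)\sum_{l\ge0}I_j^{l/2}E(\xi^l)\,\mathrm{He}_l(y)/l! .$$

For normal $\xi$, this density is at least $\phi(y)/(1+I_j)^{1/2}$. For both laws of $\xi$, the sequence $(E\xi^l)^2/l!$ is bounded. By orthogonality, the chi-squared distance between the two mixtures is therefore at most $CI_j^{L+1}$ when $I_j\le1/2$. Hence the squared Hellinger distance is at most $CI_j^{L+1}$ for all $I_j$.

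The binomial counts $N_j^c$ have bounded means. So do the $N_j$ whenever $u_Y\ne0$, since then $n_2=N$. Their $(L+1)$th moments are thus at most $C$ times their means, and

$$\sum_jEI_j^{L+1}\le C(nu_X^{2L+2}+Nu_Y^{2L+2})\le Cc\,n_2h^d\le Cc .$$

The same bound holds for $u'$. The replacement therefore costs at most $Cc^{1/2}$.

With normal $\xi_j$, both mixtures are centered normal laws. By construction, their covariances agree within each subject. They differ only between variable $U$ of one subject and variable $V$ of another subject in the same cube, and there by at most $C|H_{UV}|$. The expected number of such observed pairs is at most $Cn_1n_2h^d$. By (A.4) and (A.6), the expected divergence is at most $Cn_1n_2h^dH_{UV}^2\le Cc^2$.

*Combining the moves.* Index the moves by $k$, use independent fields $\zeta_k$, and set $u_k=u_k'=0$ for direct moves. The two priors are the laws of $\sum_ku_k\zeta_k$ and $\sum_ku_k'\zeta_k$. For small $c$, they are supported on the required Hölder balls.

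Make the moves one at a time. Given the other fields, their contribution is a known shift of the mean and can be subtracted, so the preceding bounds apply. Convexity of total variation and the triangle inequality bound the total distance by $Cc^{1/2}\le1/2$. ∎

To prove the theorem, take

$$\Xi(\rho,\beta)=\rho\,v_0\begin{pmatrix}1&\beta\\ \beta&\beta^2\end{pmatrix}+\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad\tfrac12\le\rho\le1,\quad|\beta|\le2 .$$

With means as in the lemma, these laws satisfy (1) with $\nu=\ell-\beta m$ and an independent standard normal error. They belong to $\mathcal P(s,t)$ for large $C_0$. Whenever the lemma applies to two such covariances, with slopes $\beta$ and $\beta'$, every estimator errs by at least $|\beta-\beta'|/2$ with probability at least $1/4$ under one of the two mixtures.

Compare $\Xi(1,b)$ with $\Xi\{(1+x)^{-j},\,b(1+x)\}$ for small $x>0$. Then

$$|H_{XX}|\le Cx,\qquad|H_{XY}|\le Cbx,\qquad|H_{YY}|\le Cb^2x .$$

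The choices $j=0,1,2$ make $H_{XX}$, $H_{XY}$, and $H_{YY}$ vanish, respectively. Let $c'$ be a small constant.

For (b), choose $j$ to cancel the entry corresponding to the smallest of $b\,r_{XX}$, $r_{XY}$, and $r_{YY}/b$. Put $bx=c'r_b$. For large $n$ we have $r_b\le2b$, so $x$ is small and the lemma applies.

For (a), take $j=1$, $b=\min\{1,(r_{YY}/r_{XX})^{1/2}\}$, and $x=c'r_{XX}$. This gives the separation $c'\min\{r_{XX},(r_{XX}r_{YY})^{1/2}\}$. Comparing $\Xi(1,c'r_{XY})$ with $\Xi(1,-c'r_{XY})$ gives the term $r_{XY}$.

Finally, suppose that (3) is dropped. Take $j=1$, $b=1$, and $x=c'r_{XX}$, and give the second law error variance $1-xv_0(z)$. Only $H_{XX}$ is then nonzero, so the risk is at least of order $r_{XX}$. ∎

### A.4 Proof of Theorem 3(a) and (c)

We construct a smooth family of laws $Q_u$, which need not belong to $\mathcal P$. We then show that each is indistinguishable from a mixture of members of $\mathcal U_\eta$ with a common slope. Let $\kappa>0$ be small. Constants in this section do not depend on $\kappa$.

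Put $v(Z)=\beta_0^Te(Z)=\mathrm{var}_0(\beta_0^TX|Z)$. Because $R$ is bounded, $\omega\le Cv$. Thus $v$ is bounded away from $0$.

*Step 1: A base law.* By Assumption 2(b), there is a bounded function $k$, quadratic in $\epsilon$ with coefficients depending on $(X,Z)$, such that

$$E_0(k|X,Z)=E_0(k\epsilon|X,Z)=0,\qquad E_0(k\epsilon^2|X,Z)=1 .$$

Let $dQ_0=(1+\kappa vk)\,dP_0$ and $\beta_*=(1+\kappa)\beta_0$. The law of $(X,Z)$ and the regression $E(Y|X,Z)$ are unchanged, and hence so are $\ell$ and $e$. Moreover,

$$E_{Q_0}(R^2|Z)=\beta_*^Te+B^T\alpha_0 .$$

*Step 2: A family through $Q_0$.* Let

$$X^\circ=X-E_{Q_0}(X|Y,Z),\qquad\Omega=E_{Q_0}\{R^2(X^\circ)^{\otimes2}/q\,|Z\},\qquad\omega_\kappa=\beta_*^T\Omega\beta_* .$$

Then $\omega_\kappa=\omega+O(\kappa)$ uniformly. For $u\in\mathbb R^p$ with $|u|\le\kappa^2$, put $\beta(u)=\beta_*+u$, $\alpha(u)=\alpha_0-A^Tu$, and

$$\frac{dQ_u}{dQ_0}=1-\frac{u^T(e-AB)}{\beta(u)^T\Omega\beta_*}\cdot\frac{R\,\beta_*^TX^\circ}{q}.$$

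The perturbation has mean $0$ given $(Y,Z)$, so the law of $(Y,Z)$ does not depend on $u$. Also,

$$\beta(u)^TE_{Q_u}(XR|Z)=\beta(u)^Te-u^T(e-AB)=\beta_*^Te+u^TAB .$$

Therefore

$$E_{Q_u}(R^2|Z)-\beta(u)^TE_{Q_u}(XR|Z)=B^T\alpha(u). \tag{A.7}$$

*Step 3: Splitting $Q_u$.* In this step, expectations are under $Q_u$. Put

$$V=\beta(u)^T\{X-E(X|Z)\},\qquad U=R-V,\qquad\tau^2(Z)=-E(UV|Z).$$

At $u=0$, we have $E(U|X,Z)=-\kappa V/(1+\kappa)$ and $\tau^2=\kappa(1+\kappa)v$. For general $u$, these quantities change by $O(|u|)=O(\kappa^2)$. Thus $|E(U|X,Z)|\le C\kappa$ and $\tau^2\asymp\kappa$.

Since $U-\epsilon=O(\kappa)$ and $dQ_u/dP_0=1+O(\kappa)$, the conditional Gram matrix of $(1,U,U^2)$ given $(X,Z)$ has a bounded inverse. Hence there is a function $f$, quadratic in $U$, with $|f|\le C\kappa^{1/2}$ and

$$E(f|X,Z)=-E(U|X,Z)/\tau,\qquad E(fU|X,Z)=-\tau,\qquad E(fU^2|X,Z)=0 .$$

Define $dP^\pm=(1\pm f)\,dQ_u$. Because $E(U|Z)=0$,

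$$E(f|Z)=0,\qquad E(fR|Z)=E(fU|Z)+E(fV|Z)=-\tau+\tau=0 .$$

So $P^\pm$ are probability laws with the same $\ell$, and the same law of $Z$, as $P_0$.

Now $U\pm\tau$ equals $Y-X^T\beta(u)$ minus a function of $Z$. The equations defining $f$ give

$$E\{(1\pm f)(U\pm\tau)|X,Z\}=0 .$$

Together with (A.7), they also give

$$E\{(1\pm f)(U\pm\tau)^2|Z\}=E(U^2|Z)-\tau^2=E(UR|Z)=B^T\alpha(u).$$

Thus $P^+$ and $P^-$ both satisfy (1) and (3), with parameters $\{\beta(u),\alpha(u)\}$.

All of these identities are conditional on $Z$. They therefore hold for $dP^\sigma=\{1+\sigma(Z)f\}\,dQ_u$, where $\sigma$ is any measurable function with values $\pm1$. For small $\kappa$, every such $P^\sigma$ lies in $\mathcal U_\eta$.

*Step 4: Mixing.* We use fine random partitions, as in Robins and Ritov (1997). Partition the range of $Z$ into $K$ sets of equal probability, and give $\sigma$ independent fair signs on them. When the $Z_i$ fall in distinct sets, the mixture of $N$-sample laws agrees with $Q_u^N$. The total variation distance is therefore at most $N^2/K$. Letting $K\to\infty$ gives, for every estimator $T$ and bounded loss $\mathcal L$,

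$$\sup_{P\in\mathcal U_\eta}E_P\,\mathcal L(T,\beta)\ \ge\ \sup_{|u|\le\kappa^2}E_{Q_u}\mathcal L\{T,\beta(u)\}. \tag{A.8}$$

This holds whether or not exposures are missing.

*Proof of (a).* Incomplete cases contribute a factor of $1$ to the observed-data likelihood ratio of $Q_u$ to $Q_0$. Each complete case contributes $1+u^TS+O(|u|^2)$, where

$$S=-(e-AB)R\,\beta_*^TX^\circ/(q\,\omega_\kappa).$$

Both $S$ and the remainder are bounded and have mean $0$ given $(Y,Z)$. For $u=y/n^{1/2}$ with $y$ fixed, the log-likelihood ratio is therefore

$$n^{-1/2}\sum_i\delta_i\,y^TS_i-\tfrac12y^T\mathcal I_\kappa y+o_p(1),$$

where

$$\mathcal I_\kappa=E_{Q_0}(qS^{\otimes2})=E_0\{(e-AB)^{\otimes2}/\omega_\kappa\}.$$

By Lyapunov's theorem, $n^{-1/2}\sum_i\delta_iS_i$ tends to $\mathrm{normal}(0,\mathcal I_\kappa)$, whatever the growth of $N$.

We now use the local asymptotic minimax theorem (van der Vaart and Wellner 1996, thm. 3.11.5). In a locally asymptotically normal family with nonsingular information $\mathcal I_\kappa$, it bounds the limiting local maximum risk for $a^Tu$, under any subconvex loss, below by the expected loss of a $\mathrm{normal}(0,a^T\mathcal I_\kappa^{-1}a)$ variable. Apply it to the loss $1(|\cdot|>x)$, and use (A.8). Since $\mathcal I_\kappa\to\mathcal I$ as $\kappa\to0$, part (a) follows.

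*Proof of (c).* If $\mathcal I$ is singular, choose a small $u\ne0$ with $u^T(e-AB)=0$ almost surely. Then $Q_u=Q_0$ but $\beta(u)\ne\beta(0)$, and (A.8) gives the claim with $\Delta=|u|/2$.

If (3) is dropped, then (A.7) is not needed in Step 3. That step then applies to $Q_0$ with every slope $\beta_*+u$, $|u|\le\kappa^2$, and the same conclusion follows. ∎

### A.5 Proof of Theorem 3(b)

Write $\chi\leadsto0$ if, for every $\varepsilon>0$,

$$\lim_{\eta\to0}\ \limsup_n\ \sup_{P\in\mathcal U_\eta}P(|\chi|>\varepsilon)=0 .$$

Norms of functions are taken in $L^2(P_0)$.

Consider the histogram estimate of a bounded function $F$ in a cell of probability $p_c$. After division by $N_0p_c$, the weighted numerator and denominator have means equal to the cell mean of $F$ and to $1$. Their variances are at most $C/(n_0p_c)$. Since the ratio is bounded, Chebyshev's inequality shows that its mean squared error is at most $C/(n_0p_c)$. Summing over the cells gives an integrated error of $O\{1/(n_0h_0^{d+1})\}=o(1)$.

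Cell means under $P\in\mathcal U_\eta$ differ from those under $P_0$ by $O(\eta)$. Under $P_0$, cell averaging is an $L^2$ contraction, and it converges to conditional expectation by the martingale convergence theorem. Suppose now that $F$ is uniformly bounded, does not depend on the pilot group in use, and satisfies $\|F-F_0\|\leadsto0$. It follows that its histogram estimate converges, in the same sense, to the corresponding regression of $F_0$ under $P_0$.

Applied to Step A, this shows that $\check\ell$, $\check D$, $\check g$, and $\check v_Y$ converge to $\ell$, $D$, $g_0$, and $D^T\theta_0$. The law of large numbers in the second group and (7) then give $\check\beta-\beta_0\leadsto0$. Applied to Step B, it gives $\|\check\beta^T\check\Omega\check\beta-\omega\|\leadsto0$. Hence $\check w$ and $\check g$ are uniformly bounded, and

$$\|\check w-D/\omega\|+\|\check g-g_0\|\leadsto0 .$$

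On $\mathcal U_\eta$, the functions $\ell$ and $e$ and the slope $\beta=\{E\,\mathrm{cov}(X|Z)\}^{-1}Ee$ are within $O(\eta)$ of their values at $P_0$. So the matrices $\Gamma$ and $\Lambda$ formed from $(P,\check w,\check g)$ both converge to $E_0(D^{\otimes2}/\omega)$ in the sense of $\leadsto$.

Apply Theorem 1 conditionally on the pilot data, noting that $(N-2N_0)/N\to1$. The limiting covariance is $\{E_0(D^{\otimes2}/\omega)\}^{-1}$. By block inversion, its upper-left $p\times p$ block is $\mathcal I^{-1}$. ∎

## REFERENCES

Demissie, S., and Cupples, L. A. (2011), "Bias Due to Two-Stage Residual-Outcome Regression Analysis in Genetic Association Studies," *Genetic Epidemiology*, 35, 592–596.

Donald, S. G., and Newey, W. K. (1994), "Series Estimation of Semilinear Models," *Journal of Multivariate Analysis*, 50, 30–40.

Jin, J., Mackey, L., and Syrgkanis, V. (2025), "It's Hard to Be Normal: The Impact of Noise on Structure-Agnostic Estimation," arXiv:2507.02275.

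Kennedy, E. H. (2020), "Efficient Nonparametric Causal Inference With Missing Exposure Information," *The International Journal of Biostatistics*, 16; arXiv:1802.08952.

Lewbel, A. (2012), "Using Heteroscedasticity to Identify and Estimate Mismeasured and Endogenous Regressor Models," *Journal of Business and Economic Statistics*, 30, 67–80.

Liang, H., Wang, S., Robins, J. M., and Carroll, R. J. (2004), "Estimation in Partially Linear Models With Missing Covariates," *Journal of the American Statistical Association*, 99, 357–367.

Rigobon, R. (2003), "Identification Through Heteroskedasticity," *The Review of Economics and Statistics*, 85, 777–792.

Ritov, Y., and Bickel, P. J. (1990), "Achieving Information Bounds in Non and Semiparametric Models," *The Annals of Statistics*, 18, 925–938.

Robins, J. M., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008), "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," in *Probability and Statistics: Essays in Honor of David A. Freedman*, Institute of Mathematical Statistics, pp. 335–421.

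Robins, J. M., Mark, S. D., and Newey, W. K. (1992), "Estimating Exposure Effects by Modelling the Expectation of Exposure Conditional on Confounders," *Biometrics*, 48, 479–495.

Robins, J. M., and Ritov, Y. (1997), "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models," *Statistics in Medicine*, 16, 285–319.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994), "Estimation of Regression Coefficients When Some Regressors Are Not Always Observed," *Journal of the American Statistical Association*, 89, 846–866.

Robins, J. M., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009), "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Robinson, P. M. (1988), "Root-N-Consistent Semiparametric Regression," *Econometrica*, 56, 931–954.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020), "Optimal Estimation of Variance in Nonparametric Regression With Random Design," *The Annals of Statistics*, 48, 3589–3618.

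Tchetgen Tchetgen, E., Sun, B., and Walter, S. (2021), "The GENIUS Approach to Robust Mendelian Randomization Inference," *Statistical Science*, 36, 443–464.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Wang, L., Brown, L. D., Cai, T. T., and Levine, M. (2008), "Effect of Mean on Variance Function Estimation in Nonparametric Regression," *The Annals of Statistics*, 36, 646–664.

Young, E. H., and Shah, R. D. (2024), "ROSE Random Forests for Robust Semiparametric Efficient Estimation," arXiv:2410.03471.
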